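\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Plog}{\mathcal{P}_{\log}}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Max-flows, KPZ exponents and extreme values for free directed polymers with balanced weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Z$ be the partition function of a directed polymer of length $n$ whose edge weights are free operators with trivial kernel. The weights are identically distributed in each direction and balanced (for instance R-diagonal, or selfadjoint and symmetric). In dimension $1+1$ we prove that, for all such weights with a finite fourth moment, the spectrum of $\log Z^*Z$ fluctuates on the scale $n^{1/3}$, the wandering exponent is $2/3$, and the limit law is the free extreme value distribution $1-|x|^{3/2}$. We also find the limit laws in dimension $2+1$ and for a class of heavy-tailed weights, and we prove tightness above the critical dimension. The proofs rest on an exact formula: on any finite acyclic network, the S-transform of $Z^*Z$ is given by a concave maximum-weight flow problem. The known homomorphism from free additive convolution to free max-convolution is the case of two parallel paths.
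\end{abstract}

\section{Introduction}

Let $\mathcal P_+$ be the set of probability measures on $[0,\infty)$, and let $\Plog$ consist of those with $\int\log(1+y)\,d\mu(y)<\infty$. If $a_1,a_2,\dots$ are $*$-free and $a_j^*a_j\sim\mu$, then $Z=a_n\cdots a_1$ satisfies $Z^*Z\sim\mu^{\boxtimes n}$. By results of Tucci \cite{T10} and of Haagerup and M\"oller \cite{HM13}, the law of $(Z^*Z)^{1/n}$ has a limit $\Phi(\mu)$. Ueda \cite{U20} found that $\Phi$ turns normalized free additive convolution powers into powers for the free max-convolution of \cite{BV06}, and positive free stable laws into free extreme value distributions of Pareto type. Hasebe and Ueda \cite{HU21} built from $\Phi$ a homomorphism between the two convolutions, and they pointed out that a conceptual explanation was missing.

These results suggest that, seen through $\Phi$, sums of free operators behave like maxima. The model in which sums and products alternate many times is the directed polymer, whose partition function is a sum over lattice paths of products of weights. For independent scalar weights in dimension $1+1$, the Kardar--Parisi--Zhang (KPZ) universality conjecture predicts the exponents $1/3$ and $2/3$ \cite{KPZ86} and a Tracy--Widom limit. This is proved for exactly solvable weights (see e.g.\ \cite{S12,BCR13}) and, to our knowledge, it is open for general ones. We prove a free counterpart of this conjecture for balanced weights. The place of the Tracy--Widom law is taken by one of the free extreme value distributions of type III,
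\[
F_{\mathrm{III},\alpha}(x)=1-|x|^\alpha,\qquad -1\le x\le 0 .
\]

All operators are affiliated with a tracial $W^*$-probability space $(\mathcal M,\tau)$. We call $a$ {\it balanced} if $\tau(af(a^*a))=0$ for all bounded Borel functions $f$ with bounded support. Examples are selfadjoint operators with a symmetric law, unitaries of trace zero, and {\it R-diagonal} operators, that is, those distributed as $u|a|$ with a Haar unitary $u$ free from $|a|$.

A {\it network} is a finite acyclic directed multigraph $(V,E)$ with vertices $o\ne o'$ such that every vertex lies on a path from $o$ to $o'$. Nonzero weights $(a_e)_{e\in E}$ are {\it admissible} in either of the following cases.
\begin{itemize}
\item[(A)] The $a_e$ are $*$-free and balanced.
\item[(B)] Each $a_e$ is taken from a fixed $*$-free family of R-diagonal operators. Two edges with the same initial vertex, or with the same terminal vertex, receive different members of the family.
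\end{itemize}
The {\it partition function} is $Z=\sum a_{e_m}\cdots a_{e_1}$, summed over all paths $(e_1,\dots,e_m)$ from $o$ to $o'$. A {\it flow of value $s$} is a vector $p\in[0,\infty)^E$ such that the outflow $\rho_v$ equals the inflow at each $v\neq o,o'$, and $\rho_o=s$. For $\mu\in\Plog$ with S-transform $S_\mu$ and for $s\in[0,1]$, we put
\[
L_\mu(s):=-\int_0^s\log S_\mu(-t)\,dt,\qquad g(s):=-s\log s+(1-s)\log(1-s),
\]
with $L_\mu(s):=-\infty$ if $s>1-\mu(\{0\})$. By \cite{HM13}, $L_\mu(s)$ is the integral of $\log y$ over the upper part of $\Phi(\mu)$ of mass $s$ (see also \cite{K08}). In particular $L_\mu$ determines $\mu$.

In Section 3.1, we compute the law of $Z^*Z$ on every network.

\begin{theorem}\label{thm:flow}
Consider admissible weights with $a_e^*a_e\sim\mu_e\in\Plog$, and let $Z^*Z\sim\nu$. Then $\nu\in\Plog$, and for $0\le s\le1$,
\begin{equation}\label{eq:flow}
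L_\nu(s)=\max_p\Big\{\sum_{e\in E}\big(L_{\mu_e}(p_e)+g(p_e)\big)-\sum_{v\ne o'}g(\rho_v)\Big\},
\end{equation}
where $p$ runs over the flows of value $s$. The function in braces is concave in $p$.
\end{theorem}

In Sections 3.2 and 3.3, we apply this to the lattice. Let $d\ge1$ and $k=(k_0,\dots,k_d)\in\mathbb N^{d+1}$. Take the vertices $v\in\mathbb Z^{d+1}$ with $0\le v_i\le k_i$, the edges $v\to v+\mathbf e_i$, and $o=0$, $o'=k$. We consider admissible weights such that $a_e^*a_e\sim\mu_i$ on the edges of direction $i$, where the $\mu_i$ are fixed and
\[
\mu_i(\{0\})=0,\qquad \int y\,d\mu_i(y)=1 .
\]
For laws with a finite mean, the second condition is only a normalization. We write $Z_k$ for the partition function. In case (A) it describes a polymer in a free environment. Case (B) includes {\it the sum of all words in $*$-free R-diagonal operators $a_0,\dots,a_d$ in which $a_i$ occurs $k_i$ times}. Put
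\[
n:=k_0+\dots+k_d,\qquad\theta:=k/n,\qquad H(\theta):=-\sum_i\theta_i\log\theta_i .
\]
In the next three theorems we keep these assumptions, and $n\to\infty$ in such a way that $\theta$ converges to a vector with positive entries.

\begin{theorem}\label{thm:kpz}
Let $d=1$, and suppose that $\mu_0,\mu_1$ have finite variances $\sigma_0^2,\sigma_1^2$. Put $\kappa:=2\theta_0\theta_1+\sigma_0^2\theta_0^2+\sigma_1^2\theta_1^2$. Then the spectral distribution of
\[
\frac{\log Z_k^*Z_k-nH(\theta)}{\frac12(3\pi\kappa)^{2/3}(\theta_0\theta_1)^{-1/3}\,n^{1/3}}
\]
converges weakly to $F_{\mathrm{III},3/2}$.
\end{theorem}

This is a special case of the next result, which also gives the wandering exponent. For $0<\beta\le1$ we introduce a hypothesis $(\mathrm H_\beta)$, together with a function $K$ of probability vectors $q=(q_0,\dots,q_d)$.
\begin{itemize}
\item For $\beta=1$: each $\mu_i$ has a finite variance $\sigma_i^2$. We put $K(q):=\frac12\big(1+\sum_i(\sigma_i^2-1)q_i^2\big)$.
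\item For $\beta<1$: the limits $c_i:=\lim_{y\to\infty}y^{1+\beta}\mu_i((y,\infty))$ exist, are finite and are not all zero. We put $K(q):=\frac{\pi}{\sin\pi\beta}\sum_ic_iq_i^{1+\beta}$.
\end{itemize}
Set $\Omega:=(\theta_0\cdots\theta_d)^{-1/2}$, $\hat K:=\Omega^\beta K(\theta)$ and
\[
\delta:=d\beta,\qquad \chi:=\frac{2-\delta}{2+\delta},\qquad \xi:=\frac2{2+\delta},\qquad\alpha:=\frac1\beta+\frac d2 .
\]
Note the KPZ relation $\chi=2\xi-1$. For $\delta<2$ we also use the constants
\begin{gather*}
b:=\frac{\Gamma(\alpha+1)}{\pi^{d/2}\Gamma(1+1/\beta)},\qquad\gamma:=2(1+\beta)\hat Kb^\beta,\qquad J:=\int_0^1\frac{dy}{\sqrt{y^{-\delta}-1}},\\
r_*:=\Big(\frac{\gamma}{2\delta J^2}\Big)^{1/(2+\delta)},\qquad c_*:=\frac{\gamma r_*^{-\delta}}{2-\delta}.
\end{gather*}
For $\lambda>0$, let $Z_k^{(\lambda)}$ be the sum over those paths whose vertex $v$ at each time $t$ satisfies $\sum_i(v_i-t\theta_i)^2/\theta_i\le(\lambda r_*n^\xi)^2$.

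\begin{theorem}\label{thm:sub}
Assume $(\mathrm H_\beta)$ and $d\beta<2$. Then the spectral distribution of
\[
\frac{\log Z_k^*Z_k-nH(\theta)}{c_*n^\chi}
\]
converges weakly to $F_{\mathrm{III},\alpha}$. The same convergence holds with $Z_k^{(\lambda)}$ in place of $Z_k$ if and only if $\lambda\ge1$.
\end{theorem}

In Section 3.4, we treat $d\beta\ge2$. In particular, the critical dimension under $(\mathrm H_1)$ is $d=2$. There the limit law is described by the Gross--Pitaevskii energy
\[
\mathcal E(s):=\inf\Big\{\int_{\R^d}\Big(\frac{|\nabla\psi|^2}2+\frac{|y|^2\psi^2}8+\hat K|\psi|^{2+2\beta}\Big)dy:\ \psi\in C_c^\infty,\ \int\psi^2=s\Big\},
\]
where $\hat K$ is evaluated at the limit of $\theta$. Throughout, $\mathsf U$ is uniformly distributed on $(0,1)$.

\begin{theorem}\label{thm:crit}
Assume $(\mathrm H_\beta)$.
\begin{itemize}
\item[(i)] If $d\beta=2$, then $\mathcal E$ is convex on $(0,1)$, and the spectral distribution of $(\log Z_k^*Z_k-nH(\theta))/\log n$ converges weakly to the law of $-2\mathcal E'(\mathsf U)$. This law is not a Dirac measure.
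\item[(ii)] If $d\beta>2$, then the spectral distributions of $\log Z_k^*Z_k-\log\binom n{k_0,\dots,k_d}$ are tight.
\end{itemize}
\end{theorem}

In Section 4, we recover the homomorphism of \cite{HU21} and specialize Theorem \ref{thm:kpz} to the free group.

Several ingredients have precedents. For networks built in series and in parallel, Theorem \ref{thm:flow} amounts to known rules for the S- and R-transforms; the lattice is not of this kind. The function $g$ is the Bethe entropy, whose concavity property is due to Vontobel \cite{V13}. For multiples of Haar unitaries, our Proposition \ref{prop:det} corresponds to the Bethe formula for matchings on universal covers (see Lelarge \cite{L17}). Variational formulas for determinants of matrix semicircular elements are given in \cite{MS24,K26}. For $d=\beta=1$, parabolic profiles like the one in Section 3.3 occur in the physics literature on large deviations of the KPZ equation \cite{KMS16}. Polymers with random phases, the scalar versions of our model, were studied in \cite{MK92}. The matrix polymers of \cite{ABO23,KL24,BO25} have a fixed matrix size and follow a different, nonlinear recursion. We know of no earlier fluctuation theorem for polymers with free weights. Positive weights are not balanced, and we do not treat them (see Problem \ref{prob}).

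\section{Preliminaries}

\subsection{The function $L_\mu$}

For $\mu\in\Plog$ put
\[
f_\mu(x):=\int\log(1+e^xy)\,d\mu(y),\qquad h(s):=-s\log s-(1-s)\log(1-s).
\]

\begin{lemma}\label{lem:L}
The function $L_\mu$ is concave and upper semicontinuous on $[0,1]$, and
\begin{equation}\label{eq:leg}
L_\mu(s)+h(s)=\inf_{x\in\R}\,(f_\mu(x)-sx).
\end{equation}
If $\mu\ne\delta_0$, then
\begin{equation}\label{eq:Lprime}
L_\mu'(s)=-x+\log\frac s{1-s}\qquad\text{for}\quad s=f_\mu'(x)=\int\frac{e^xy}{1+e^xy}\,d\mu(y).
\end{equation}
\end{lemma}
\begin{proof}
The case $\mu=\delta_0$ is trivial. Otherwise $f_\mu'$ is an increasing bijection from $\R$ onto $(0,1-\mu(\{0\}))$. The definition of the S-transform reads $S_\mu(-s)=\frac{1-s}se^x$ for $s=f_\mu'(x)$, and this is \eqref{eq:Lprime}. Hence both sides of \eqref{eq:leg} have derivative $-x$ on this interval. The right side is concave and upper semicontinuous, vanishes at $0$, and is $-\infty$ for $s>1-\mu(\{0\})$. This proves \eqref{eq:leg}. Finally, $L_\mu$ is concave because $S_\mu$ is nonincreasing \cite{HM13}.
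\end{proof}

The next lemma says that a law and its image under $\Phi$ agree on every diverging logarithmic scale.

\begin{lemma}\label{lem:transfer}
Let $Y_n\sim\nu_n\in\Plog$ with $\nu_n(\{0\})=0$. For $m_n\in\R$ and $b_n>0$, put $\ell_n(s):=(L_{\nu_n}(s)-m_ns)/b_n$.
\begin{itemize}
\item[(i)] Suppose $b_n\to\infty$. If $\ell_n$ converges pointwise on $(0,1)$ to a finite function $\ell$, then $(\log Y_n-m_n)/b_n\to\ell'(\mathsf U)$ in law. Conversely, if this convergence in law holds for a concave $C^1$ function $\ell$, then $\ell_n(s)-\ell_n(s')\to\ell(s)-\ell(s')$ for $s,s'\in(0,1)$.
\item[(ii)] If $b_n=1$ and $(\ell_n(s))_n$ is bounded for each $s\in(0,1)$, then $(\log Y_n-m_n)_n$ is tight.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Lambda$ be independent of $Y_n$, with $\mathbb P(\Lambda>x)=1/(1+e^x)$. By \eqref{eq:Lprime},
\[
\mathbb P\Big(\log Y_n+\Lambda>L_{\nu_n}'(s)+\log\frac{1-s}s\Big)=s,\qquad 0<s<1.
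\]
So $\log Y_n+\Lambda$ has the law of $L_{\nu_n}'(\mathsf U)+\log\frac{1-\mathsf U}{\mathsf U}$; this identity is a form of \cite[Theorem 5.4]{AH16}. If $b_n\to\infty$, then $(\log Y_n-m_n)/b_n$ and $\ell_n'(\mathsf U)$ therefore have the same limits in law. If $b_n=1$, one sequence is tight when the other is.

For concave functions on an open interval, pointwise convergence implies convergence of the derivatives almost everywhere, and pointwise boundedness implies pointwise boundedness of the derivatives. This gives (ii) and the first part of (i). For the converse, convergence in law implies pointwise convergence of the monotone quantile functions $\ell_n'$ to $\ell'$, and we integrate.
\end{proof}

\subsection{The Bethe entropy}

Note that $g(1-s)=-g(s)$ and $g(s)+h(s)=-2s\log s$.

\begin{lemma}\label{lem:bethe}\cite{V13}
The function $q\mapsto\sum_ig(q_i)$ is concave on the set of probability vectors of a given length.
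\end{lemma}
\begin{proof}
We have $g''(q)=-\frac{1-2q}{q(1-q)}$. At an interior point, the Hessian is clearly nonpositive unless one entry, say $q_0$, exceeds $1/2$. In that case put $\rho=1-q_0$. The function $(1-2q)/(1-q)$ is decreasing. So if $\sum_iz_i=0$, the Cauchy--Schwarz inequality gives
\[
-\sum_{i\ge1}g''(q_i)z_i^2\ge\frac{1-2\rho}{1-\rho}\sum_{i\ge1}\frac{z_i^2}{q_i}\ge\frac{1-2\rho}{1-\rho}\cdot\frac{z_0^2}\rho=g''(q_0)z_0^2.\qedhere
\]
\end{proof}

\subsection{Subordination and determinants}

Let $\mathbb H^+$ be the set of matrices in $M_m(\mathbb C)$ with positive definite imaginary part. For selfadjoint $X\in M_m(\mathcal M)$ and $z\in\mathbb H^+$, put $G_X(z):=(\mathrm{id}\otimes\tau)((z-X)^{-1})$ and $h_X(z):=G_X(z)^{-1}-z$. Then $\operatorname{Im}h_X(z)\ge0$.

\begin{proposition}\label{prop:sub}\cite[Theorem 2.2]{BMS17}
Let $X,X'\in M_m(\mathcal M)$ be selfadjoint, and suppose that the entries of $X$ are $*$-free from those of $X'$. For $z\in\mathbb H^+$ there are $\omega,\omega'\in\mathbb H^+$ with
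\[
G_X(\omega)=G_{X'}(\omega')=G_{X+X'}(z),\qquad\omega+\omega'=z+G_{X+X'}(z)^{-1}.
\]
Moreover, $\omega$ is the limit of the iterates of $w\mapsto h_{X'}(h_X(w)+z)+z$, started at any point of $\mathbb H^+$.
\end{proposition}

For invertible $T\in M_m(\mathcal M)$ put $\ld T:=(\Tr\otimes\tau)(\log|T|)$. We use the following standard properties of the Fuglede--Kadison determinant \cite{FK52}. The function $\ld$ is norm continuous and additive on products, and its derivative is $\operatorname{Re}(\Tr\otimes\tau)(T^{-1}\dot T)$. On a block triangular matrix with invertible diagonal blocks, it is the sum of its values on these blocks.

\subsection{The Donsker--Varadhan functional}

For a smooth function $f$ on $\R^d$ put $\mathcal Af:=\frac12(\Delta f+|\nabla f|^2-y\cdot\nabla f)$. The following is the Donsker--Varadhan formula for the Ornstein--Uhlenbeck generator $\frac12(\Delta-y\cdot\nabla)$, which has $C_c^\infty$ as a core. We need it only for Theorem \ref{thm:crit} (i).

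\begin{proposition}\label{prop:DV}(see \cite{DV75} and \cite[Section 4.2]{DS89})
For a probability measure $\Lambda$ on $\R^d$, put $\mathcal J(\Lambda):=\sup_{f\in C_c^\infty}\big(-\int\mathcal Af\,d\Lambda\big)$. If $\mathcal J(\Lambda)<\infty$, then $\Lambda=\phi^2dy$ with $0\le\phi\in H^1(\R^d)$, and
\[
\mathcal J(\Lambda)=\int\Big(\frac{|\nabla\phi|^2}2+\frac{|y|^2\phi^2}8\Big)dy-\frac d4 .
\]
\end{proposition}

\section{Proof of main theorems}

\subsection{Proof of Theorem \ref{thm:flow}}

We first reduce to $*$-free R-diagonal weights.

\begin{lemma}\label{lem:reduce}
For bounded admissible weights, the law of $Z^*Z$ depends only on the network and on the laws $\mu_e$.
\end{lemma}
\begin{proof}
We use free cumulants \cite{NS06}, and the fact that every noncrossing partition has a block which is an interval.

Let $a$ be bounded and balanced. Deleting an interval of even length from an alternating word in $a,a^*$ leaves an alternating word. By induction on the length, the moment-cumulant formula therefore shows that the alternating cumulants of odd length vanish, and that those of even length are determined by the law of $a^*a$.

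Now $\tau((Z^*Z)^m)$ is a sum over closed walks of traces of words. A forward step along $e$ gives the letter $a_e$, and a backward step gives $a_e^*$. Expand such a trace in cumulants, and take an interval block of a partition with nonzero contribution. In case (A), its steps use a single edge by freeness. They then alternate in direction, and so their number is even. In case (B), freeness and R-diagonality show that the block is an alternating word of even length in one member of the family. Its steps then use a single edge, by the condition in (B). In both cases, deleting the block leaves a closed walk. By induction, every block consists of an even number of alternating passages through one edge. The contribution of such a partition is determined by the $\mu_e$.
\end{proof}

Next we compute a determinant. Consider a finite bipartite multigraph with vertex classes $I$ and $I'$. Attach $*$-free, bounded, nonzero R-diagonal operators $b_e$ to its edges, with $b_e^*b_e\sim\mu_e$. For an edge $e$ joining $v\in I$ and $w\in I'$, put $X_e:=E_{vw}\otimes b_e+E_{wv}\otimes b_e^*$, where the $E_{vw}$ are matrix units. Let $X:=\sum_eX_e$. We identify vectors indexed by $I\sqcup I'$ with diagonal matrices.

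\begin{proposition}\label{prop:det}
For every $\eta\in(0,\infty)^{I\sqcup I'}$,
\begin{equation}\label{eq:det}
\ld(i\eta-X)=\max_p\Big\{\sum_e\big(L_{\mu_e}(p_e)+g(p_e)\big)+\sum_vm_v\log\frac{\eta_v}{m_v}\Big\}.
\end{equation}
Here $m_v:=1-\sum_{e\ni v}p_e$, and the maximum is over $p\ge0$ such that all $m_v\ge0$.
\end{proposition}
\begin{proof}
The function in braces is concave by Lemmas \ref{lem:L} and \ref{lem:bethe}, since
\[
\sum_eg(p_e)-\sum_vm_v\log m_v=\frac12\sum_v\Big(g(m_v)+\sum_{e\ni v}g(p_e)+h(m_v)\Big).
\]
We obtain a critical point from subordination. Let $e$ join $v$ and $w$, and let $\omega$ be a positive vector. Since $b_e$ is balanced, $iG_{X_e}(i\omega)$ is diagonal. Its entry at $v$ is
\[
\int\frac{\omega_w}{\omega_v\omega_w+y}\,d\mu_e(y),
\]
its entry at $w$ is given by the symmetric formula, and its entry at any other vertex $u$ is $1/\omega_u$.

Apply Proposition \ref{prop:sub} repeatedly, adding one edge at a time. At each stage the iteration preserves the purely imaginary diagonal matrices in $\mathbb H^+$. Hence $G:=iG_X(i\eta)$ is a positive vector, and there are positive vectors $\omega^e$ with
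\[
iG_{X_e}(i\omega^e)=G,\qquad\sum_e(G^{-1}-\omega^e)=G^{-1}-\eta .
\]
For $e$ joining $v$ and $w$, define
\[
p_e:=\int\frac y{\omega^e_v\omega^e_w+y}\,d\mu_e(y)=1-\omega^e_vG_v=1-\omega^e_wG_w .
\]
Since $\omega_u^eG_u=1$ for $u\notin e$, we get $m_v=\eta_vG_v>0$. We also have $0<p_e<1-\mu_e(\{0\})$. By \eqref{eq:Lprime} and $g'(p)=-\log(p(1-p))-2$, the derivative of the function in braces with respect to $p_e$ is
\[
\log\frac{\omega^e_v\omega^e_wp_e}{1-p_e}-\log(p_e(1-p_e))+\log(G_vG_w)=0 .
\]
Thus $p$ is a maximizer.

Replace $\eta$ by $e^x\eta$. The left side of \eqref{eq:det} has derivative $\sum_ve^x\eta_vG_v=\sum_vm_v$ in $x$. The right side is convex in $x$, and it has the same number as a subgradient. So the two sides differ by a constant. As $x\to\infty$, each side is $\sum_v\log(e^x\eta_v)+o(1)$; on the right, this is because the term $-2x\sum_ep_e$ forces the maximizer to tend to $0$. Hence the constant is zero.
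\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
The function in braces in \eqref{eq:flow} equals
\[
\sum_eL_{\mu_e}(p_e)+\sum_{v\ne o'}\Big(g(1-\rho_v)+\sum_{e\text{ leaving }v}g(p_e)\Big),
\]
which is concave by Lemma \ref{lem:bethe}. So the right side $\tilde L(s)$ of \eqref{eq:flow} is concave and upper semicontinuous in $s$.

\smallskip\noindent{\bf Case I} (bounded weights).
By Lemma \ref{lem:reduce}, we may take $a_e=u_e|a_e|$. Here the Haar unitaries $u_e$, the operators $|a_e|$ and further Haar unitaries $(u_v)_{v\in V}$ are all $*$-free. Write $e^-$ and $e^+$ for the initial and terminal vertices of $e$, and put
\[
M:=\sum_vE_{vv}\otimes u_v-\sum_eE_{e^+e^-}\otimes a_e .
\]
Since the network is acyclic, $M$ is triangular, and so it is invertible with $\ld M=0$. The entry $(M^{-1})_{o'o}$ is $Z'u_o^*$, where $Z'$ is the partition function for the weights $u_{e^+}^*a_e$. The $u_{e^+}^*u_e$ are again $*$-free Haar unitaries, free from the $|a_e|$. Hence $Z'Z'^*\sim\nu$.

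Apply Proposition \ref{prop:det} to $X=\left(\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right)$, with $I$ the rows and $I'$ the columns of $M$. Let $\eta$ decrease to the vector $(\eta_I,\eta_{I'})$ which is $e^x$ at the row $o$, is $1$ at the column $o'$, and vanishes elsewhere. By taking a Schur complement, we see that $i\eta-X$ is invertible at the limit, and that there
\[
\ld(i\eta-X)=\ld\big(1+\eta_{I'}M^{-1}\eta_I(M^{-1})^*\big)=\ld(1+e^xZ'Z'^*)=f_\nu(x).
\]

On the right side of \eqref{eq:det} we have a decreasing family of upper semicontinuous functions on a compact set, so the maxima converge to the maximum of the limit. In the limit, $m$ must vanish except at the row $o$ and the column $o'$. This says exactly that $(p_e)_{e\in E}$ is a flow of some value $s\in[0,1]$, that the diagonal entry $u_v$ carries $1-\rho_v$ (with $\rho_{o'}:=s$), and that the two remaining values of $m$ are $s$. Since $L_{\delta_1}=0$ and $g(1-s)-2s\log s=h(s)$, we obtain
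\[
f_\nu(x)=\max_{0\le s\le1}\big(\tilde L(s)+h(s)+sx\big).
\]
Legendre duality and \eqref{eq:leg} give $\tilde L=L_\nu$.

\smallskip\noindent{\bf Case II} (general weights).
Replace $a_e$ by $a_e\min\{1,N/|a_e|\}$. These weights are admissible; denote their partition function by $Z_N$. As $N\to\infty$, the corresponding functions $f$ increase to $f_{\mu_e}$ uniformly on $\R$, with error at most $\int\log^+(y/N^2)\,d\mu_e$. By \eqref{eq:leg}, the corresponding right sides $\tilde L_N$ satisfy $\tilde L-o(1)\le\tilde L_N\le\tilde L$ uniformly in $s$.

On the other hand, $Z_N\to Z$ in measure. The generalized singular numbers satisfy $s_{t+t'}(x+y)\le s_t(x)+s_{t'}(y)$ and $s_{t+t'}(xy)\le s_t(x)s_{t'}(y)$ \cite[Lemma 2.5]{FK86}. Hence $s_t(Z_N)\le C\prod_e(1+s_{t/C}(a_e))$, with $C$ independent of $N$. The logarithm of this bound is integrable on $(0,1)$. So $\nu\in\Plog$, and $\tau(\log(1+e^xZ_N^*Z_N))\to f_\nu(x)$. Thus the last display of Case I passes to the limit, and we conclude as before.
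\end{proof}

\subsection{Flows on the lattice}

From now on we assume $(\mathrm H_\beta)$ and fix $s\in(0,1)$. Constants may depend on $s$, on the $\mu_i$ and on the limit of $\theta$, but not on $n$.

For a flow of value $s$, write $p_{v,i}=\rho_vq_{v,i}$ for its value on the edge $v\to v+\mathbf e_i$, where $q_v$ is a probability vector. Put
\[
D(q):=\sum_iq_i\log\frac{q_i}{\theta_i},\qquad
W(\rho,q):=\sum_{j\ge2}\frac{\rho^j\big(1-\sum_iq_i^j\big)}{j(j-1)}-\sum_iL_{\mu_i}(\rho q_i).
\]
We have $g(p)=-p\log p-p+\sum_{j\ge2}p^j/(j(j-1))$ and $\sum_vp_{v,i}=sk_i$. So if $Z_k^*Z_k\sim\nu$, Theorem \ref{thm:flow} becomes
\begin{equation}\label{eq:I}
I_n(s):=snH(\theta)-L_\nu(s)=\min_p\sum_{v\ne k}\big(\rho_vD(q_v)+W(\rho_v,q_v)\big).
\end{equation}
We call the summand the {\it cost} of $v$. Since $I_n(s)$ is finite for all $s<1$, we have $\nu(\{0\})=0$.

\begin{lemma}\label{lem:W}
For $0\le\rho\le s$ we have $\frac12\rho^2(1-\sum_iq_i^2)\le W(\rho,q)\le C\rho^{1+\beta}$. As $\rho\to0$, we have $W(\rho,q)=(K(q)+o(1))\rho^{1+\beta}$ uniformly in $q$.
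\end{lemma}
\begin{proof}
Put $\varphi(u)=u^2/(1+u)$. By \eqref{eq:Lprime}, for $z>0$,
\[
L_{\mu_i}'(p)=\log\frac p{z(1-p)}\qquad\text{at}\quad p=z-\int\varphi(zy)\,d\mu_i(y).
\]
Let $z\to0$. If $\beta=1$, the integral is $(1+\sigma_i^2+o(1))z^2$, so $L_{\mu_i}(p)=-(\sigma_i^2/2+o(1))p^2$. If $\beta<1$, dominated convergence shows that the integral is
\[
\int_0^\infty\varphi'(u)\,\mu_i((u/z,\infty))\,du=\Big(c_i\frac{(1+\beta)\pi}{\sin\pi\beta}+o(1)\Big)z^{1+\beta},
\]
so $L_{\mu_i}(p)=-(c_i\pi/\sin\pi\beta+o(1))p^{1+\beta}$. This gives the expansion, and also the upper bound, because $L_{\mu_i}$ is bounded on $[0,s]$. Finally $L_{\mu_i}\le0$ by concavity, which gives the lower bound.
\end{proof}

We now introduce coordinates. Choose $w_0,\dots,w_d\in\R^d$ such that the matrix with rows $\sqrt{\theta_i}\,(1,w_i)$ is orthogonal. Then $\sum_i\theta_iw_i=0$ and $\sum_i\theta_iw_iw_i^{T}=1$. For $z\in\R^{d+1}$ put
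\[
t(z):=\sum_iz_i,\qquad x(z):=\sum_iz_iw_i,\qquad\text{so that}\quad z_i=\theta_i(t+w_i\cdot x).
\]
Thus $|x|^2=\sum_i(z_i-t\theta_i)^2/\theta_i$. The map $z\mapsto(t,x)$ has Jacobian $\Omega$. Hence the points $x(v)$ with $v\in\mathbb Z^{d+1}$ and $t(v)=t$ form a translate of a lattice of covolume $\Omega$. A probability vector $q$ is determined by its {\it drift} $\bar w=\sum_iq_iw_i$ through $q_i=\theta_i(1+w_i\cdot\bar w)$, and
\begin{equation}\label{eq:D}
D(q)=\tfrac12|\bar w|^2+O(|\bar w|^3),\qquad C^{-1}|\bar w|^2\le D(q)\le C|\bar w|^2 .
\end{equation}
We write $\bar w_v$ for the drift of $q_v$.

A flow defines a Markov chain $v_0=0,v_1,\dots,v_n=k$ with transition probabilities $q_v$. It visits $v\neq k$ with probability $\rho_v/s$. The next lemma is the source of our lower bounds.

\begin{lemma}\label{lem:lower}
For each $\eps\in(0,1)$ there is $c_\eps>0$ with the following property. For any numbers $\bar\rho_v\in[0,c_\eps]$, the total cost of any flow of value $s$ is at least
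\[
(1-\eps)\Big\{s\,\E\sum_{t<n}\Big(D(q_{v_t})+(1+\beta)K(\theta)\bar\rho_{v_t}^{\,\beta}\Big)-\beta K(\theta)\sum_{v\ne k}\bar\rho_v^{\,1+\beta}\Big\}.
\]
\end{lemma}
\begin{proof}
We compare the two sides vertex by vertex. Let $\eps'>0$ be small. If $\rho_v\le\eps'$ and $|\bar w_v|\le\eps'$, then $W(\rho_v,q_v)\ge(1-\eps)K(\theta)\rho_v^{1+\beta}$ by Lemma \ref{lem:W}, and we use
\[
\rho^{1+\beta}\ge(1+\beta)\bar\rho^{\,\beta}\rho-\beta\bar\rho^{\,1+\beta}.
\]
At every other vertex, the cost is at least $c\rho_v$ for some $c=c(\eps')>0$, by \eqref{eq:D} and Lemma \ref{lem:W}. If $c_\eps$ is small, then $\eps$ times this cost is at least $(1+\beta)K(\theta)\bar\rho_v^{\,\beta}\rho_v$. The rest of the cost is at least $(1-\eps)\rho_vD(q_v)$.
\end{proof}

For the upper bounds we round a random curve to the lattice. Put $\bar t:=\min\{t,n-t\}$.

\begin{lemma}\label{lem:upper}
Let $\psi\in C_c^\infty(\R^d)$ be real with $\int\psi^2=s$. Let $R=R_n$ be $C^2$ on $(0,n)$, with $R(t)=R(n-t)$ and
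\begin{equation}\label{eq:R}
C^{-1}\bar t^{\,\xi}\le R\le C\bar t^{\,\xi},\qquad|\dot R|\le C\bar t^{\,\xi-1},\qquad|\ddot R|\le C\bar t^{\,\xi-2}.
\end{equation}
For each $\eps>0$ there is $C'$, independent of $n$, such that some flow of value $s$ has total cost at most
\[
C'+\sum_{t=1}^{n-1}\Big\{\frac{\dot R^2}2\Big(\int|y|^2\psi^2+\eps\Big)+\frac1{2R^2}\Big(\int|\nabla\psi|^2+\eps\Big)+\frac1{R^\delta}\Big(\hat K\int|\psi|^{2+2\beta}+\eps\Big)\Big\}.
\]
If $\psi$ is supported in the unit ball, this flow uses only vertices with $|x(v)|\le\max R+C'$.
\end{lemma}
\begin{proof}
Replace $R$ by $\min\{R,\eps_0\bar t\}$ with a small $\eps_0>0$. By \eqref{eq:R}, this changes $R$ only for bounded $\bar t$, and it makes $\sup|\dot R|$ as small as we wish. Let $Y$ have density $\psi^2/s$. Consider the curve in $\R^{d+1}$ with coordinates $(t,R(t)Y)$, $0\le t\le n$. It runs from $0$ to $k$, and the components $\theta_i(1+\dot R\,w_i\cdot Y)$ of its velocity are positive.

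Round each component of the curve to the nearest integer. Almost surely no two components jump at the same time, because the map $z\mapsto x(z)/R(t(z))$ is locally Lipschitz and so sends affine sets of codimension two to null sets. We thus get a random lattice path. Let $p_{v,i}$ be $s$ times the probability that it uses the edge $v\to v+\mathbf e_i$. This is a flow of value $s$, and the last assertion is clear. By the area formula, $p_{v,i}$ is the flux
\begin{equation}\label{eq:flux}
p_{v,i}=\theta_i\int_{F_{v,i}}\frac{\Omega}{R^d}\,\psi\Big(\frac xR\Big)^2\Big(1+\frac{\dot R}R\,w_i\cdot x\Big)dS,
\end{equation}
where $F_{v,i}$ is the face with centre $v+\mathbf e_i/2$ of the unit cube centred at $v$.

Each layer $\{t(v)=t\}$ costs at most a constant, so we only have to consider large $\bar t$. Below, $o(\cdot)$ refers to $\bar t\to\infty$ and is uniform in $n$ and $v$. Write $R=R(t)$ and $y=x(v)/R$. Only vertices with $y$ in a fixed bounded set carry flow. At a point $v+\zeta$ of the cube, \eqref{eq:R} shows that the integrand in \eqref{eq:flux} is
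\begin{equation}\label{eq:integrand}
\frac\Omega{R^d}\Big(\psi(y)+\frac{\nabla\psi(y)\cdot x(\zeta)}R+o(R^{-1})\Big)^2\big(1+\dot R\,w_i\cdot y+o(R^{-1})\big).
\end{equation}
In particular $\rho_v=\Omega R^{-d}(\psi(y)^2+o(1))$.

Fix $\eps'>0$. The mean of $x(\zeta)$ over $F_{v,i}$ is $w_i/2$. So if $|\psi(y)|\ge\eps'$, then
\[
\bar w_v=\dot Ry+\frac{\nabla\psi(y)}{R\psi(y)}+o(R^{-1}).
\]
By \eqref{eq:D}, Lemma \ref{lem:W} and Riemann summation, these vertices cost at most
\begin{equation}\label{eq:layer}
\frac12\int\big|\dot Ry\psi+R^{-1}\nabla\psi\big|^2dy+\frac{\hat K}{R^\delta}\int|\psi|^{2+2\beta}dy+o(\dot R^2+R^{-2}+R^{-\delta}).
\end{equation}

For the other vertices we use the bound $\rho_vD(q_v)\le C\max_{i,j}\big(\sqrt{p_{v,i}/\theta_i}-\sqrt{p_{v,j}/\theta_j}\big)^2$, which follows from \eqref{eq:D}. By \eqref{eq:integrand} and the triangle inequality in $L^2(F_{v,i})$,
\[
\sqrt{R^dp_{v,i}/(\Omega\theta_i)}=|\psi(y)|+O\big(|\dot R\psi(y)|+|\nabla\psi(y)|/R\big)+o(R^{-1}).
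\]
Together with $W\le C\rho^{1+\beta}$, this shows that the vertices with $|\psi(y)|<\eps'$ cost at most
\[
C\Big(\eps'^2+\int_{|\psi|\le\eps'}|\nabla\psi|^2dy+o(1)\Big)(\dot R^2+R^{-2}+R^{-\delta}).
\]
The integral tends to $0$ with $\eps'$, since $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$. Finally, expand the square in \eqref{eq:layer}. The cross term is a constant multiple of $\dot R/R$, so it cancels between the layers $t$ and $n-t$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:kpz} and \ref{thm:sub}}

Let $\delta<2$, so that $\xi>\max\{1/2,\chi\}$. The main step is the following.

\begin{proposition}\label{prop:asym}
We have $I_n(s)=\big(\frac\alpha{\alpha+1}c_*s^{1+1/\alpha}+o(1)\big)n^\chi$.
\end{proposition}
\begin{proof}
We first describe the optimal profile and its radius. Put $B(y):=sb(1-|y|^2)_+^{1/\beta}$ and $\gamma_s:=\gamma s^\beta$. Beta integrals give
\begin{equation}\label{eq:B}
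\int B=s,\qquad\int|y|^2B=\frac{sd}{2(\alpha+1)},\qquad\hat K\int B^{1+\beta}=\frac{s\gamma_s}{2\beta(\alpha+1)} .
\end{equation}
Let $R$ be the solution of
\begin{equation}\label{eq:ode}
\ddot R=-\gamma_sR^{-1-\delta},\qquad\dot R(n/2)=0,\qquad R(n/2)=R_{\max}:=r_*s^{\beta/(2+\delta)}n^\xi .
\end{equation}
It satisfies $\dot R^2=\frac{2\gamma_s}\delta(R^{-\delta}-R_{\max}^{-\delta})$. By the definition of $r_*$, it reaches $0$ exactly at the times $0$ and $n$. This identity and scaling also give \eqref{eq:R}. Since $R\dot R$ vanishes at both ends, integration by parts gives
\[
T:=\int_0^n\dot R^2dt=\gamma_s\int_0^nR^{-\delta}dt .
\]
Integrating the identity for $\dot R^2$, we then get
\[
T=\frac2{2-\delta}\gamma_snR_{\max}^{-\delta}=2c_*s^{1/\alpha}n^\chi .
\]
So we have to prove that $I_n(s)=\frac\alpha{\alpha+1}\cdot\frac{sT}2+o(n^\chi)$.

\smallskip\noindent{\bf Upper bound.}
Apply Lemma \ref{lem:upper} with $\psi$ supported in the unit ball and $\psi^2$ uniformly close to $B$. The sum of $R^{-2}$ is bounded, because $\xi>1/2$. The sums of $\dot R^2$ and $R^{-\delta}$ exceed their integrals by at most a constant, by monotonicity on each half of $[0,n]$. Let $n\to\infty$, then $\eps\to0$ and $\psi^2\to B$. By \eqref{eq:B},
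\[
I_n(s)\le\frac{sT}2\cdot\frac{d/2+1/\beta}{\alpha+1}+o(n^\chi)=\frac\alpha{\alpha+1}\cdot\frac{sT}2+o(n^\chi).
\]

\smallskip\noindent{\bf Lower bound.}
Fix $\eps\in(0,1)$. Let $R_\eps$ be the solution of the differential equation in \eqref{eq:ode} which vanishes at $-\eps n$ and $(1+\eps)n$; it is obtained from $R$ by scaling about $n/2$. On $[0,n]$ it is of order $n^\xi$, and $\dot R_\eps/R_\eps=O(1/n)$. Put $T_\eps:=\gamma_s\int_0^nR_\eps^{-\delta}dt$. The ratio $T_\eps/T$ does not depend on $n$, and it tends to $1$ as $\eps\to0$.

In Lemma \ref{lem:lower} take $\bar\rho_v:=\Omega R_\eps(t)^{-d}B(x/R_\eps(t))$, where $(t,x)$ are the coordinates of $v$. These numbers tend to $0$ uniformly. We have
\[
(1+\beta)K(\theta)\bar\rho_v^{\,\beta}=P(t,x):=\frac{\gamma_s}{2R_\eps^\delta}\Big(1-\frac{|x|^2}{R_\eps^2}\Big)_+,
\]
and by \eqref{eq:B} and Riemann summation,
\begin{equation}\label{eq:subtract}
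\beta K(\theta)\sum_v\bar\rho_v^{\,1+\beta}\le\frac{sT_\eps}{2(\alpha+1)}+o(n^\chi).
\end{equation}

Consider any flow of total cost $O(n^\chi)$, and put $X_t:=x(v_t)$, so that $X_0=X_n=0$. Choose $\eps'>0$ such that $D(q)\ge(1-\eps)|\bar w|^2/2$ when $|\bar w|\le\eps'$. Define
\[
A_t:=\sum_{j<t}\bar w_{v_j}\mathbf 1\{|\bar w_{v_j}|\le\eps'\},
\]
and interpolate linearly. The difference $X_t-A_t$ is the sum of a martingale with bounded increments and of the drifts larger than $\eps'$. By \eqref{eq:D}, the expected number of such drifts is $O(n^\chi)$. Hence
\begin{equation}\label{eq:close}
\max_t\E|X_t-A_t|=O(n^{1/2}+n^\chi)=o(n^\xi).
\end{equation}
The function $P$ has Lipschitz constant $O(n^{-\xi(1+\delta)})$, and $1-\xi\delta=\chi$. Therefore
\[
\E\sum_{t<n}\big(D(q_{v_t})+P(t,X_t)\big)\ge(1-\eps)\E\,\Xi-o(n^\chi),\qquad\Xi:=\int_0^n\Big(\frac{|\dot A|^2}2+P(t,A)\Big)dt .
\]
The differential equation for $R_\eps$ gives the pathwise identity
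\[
\frac{|\dot A|^2}2-\frac{\gamma_s|A|^2}{2R_\eps^{2+\delta}}=\frac12\Big|\dot A-\frac{\dot R_\eps}{R_\eps}A\Big|^2+\frac d{dt}\Big(\frac{\dot R_\eps}{2R_\eps}|A|^2\Big).
\]
Thus $\Xi\ge T_\eps/2-O(|A_n|^2/n)$. By \eqref{eq:close}, the last term is $o(n^{2\xi-1})=o(n^\chi)$ in probability. As $\Xi\ge0$, it follows that $\E\,\Xi\ge T_\eps/2-o(n^\chi)$. By Lemma \ref{lem:lower} and \eqref{eq:subtract}, the total cost is at least
\begin{equation}\label{eq:final}
(1-\eps)\frac{sT_\eps}2\Big(1-\eps-\frac1{\alpha+1}\Big)-o(n^\chi).
\end{equation}
Letting $n\to\infty$ and then $\eps\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
By Proposition \ref{prop:asym}, Lemma \ref{lem:transfer} (i) applies with $m_n=nH(\theta)$, $b_n=c_*n^\chi$ and $\ell(s)=-\frac\alpha{\alpha+1}s^{1+1/\alpha}$. The limit is the law of $-\mathsf U^{1/\alpha}$, which is $F_{\mathrm{III},\alpha}$.

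The operator $Z_k^{(\lambda)}$ is the partition function of a subnetwork. So \eqref{eq:I} holds for it, with the minimum $I_n^{(\lambda)}(s)\ge I_n(s)$ taken over the flows in the tube $|x|\le\lambda r_*n^\xi$. If $s^{\beta/(2+\delta)}<\lambda$, the flows used in the upper bound lie in this tube for large $n$. Then $I_n^{(\lambda)}(s)=I_n(s)+o(n^\chi)$. For $\lambda\ge1$ this covers all $s\in(0,1)$, and the convergence follows.

Let $\lambda<1$, and take $s<1$ with $s^{\beta/(2+\delta)}>\lambda$. In the lower bound we may now set $\bar\rho_v=0$ outside the tube, because the chain never goes there. A positive proportion of the integral behind \eqref{eq:subtract} comes from outside the tube, uniformly for small $\eps$. So \eqref{eq:final} improves by $cn^\chi$, with $c>0$ independent of small $\eps$. Hence $n^{-\chi}(I_n^{(\lambda)}(s)-I_n(s))$ has a positive lower limit for this $s$, while it tends to $0$ for small $s$. By the converse part of Lemma \ref{lem:transfer} (i), the convergence fails.
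\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kpz}]
Take $d=\beta=1$ in Theorem \ref{thm:sub}. Then $\chi=1/3$, $\xi=2/3$, $\alpha=3/2$, $K(\theta)=\kappa/2$, $b=3/4$ and $J=\pi/2$. Hence $\gamma=3\kappa\Omega/2$, $r_*=(3\kappa\Omega/\pi^2)^{1/3}$ and $c_*=\frac12(3\pi\kappa\Omega)^{2/3}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:crit}}

\begin{proof}[Proof of Theorem \ref{thm:crit} (i)]
Here $\delta=2$ and $\xi=1/2$. We show that
\begin{equation}\label{eq:critical}
I_n(s)/\log n\to2\mathcal E(s).
\end{equation}
For the upper bound, apply Lemma \ref{lem:upper} with $R(t)=\sqrt{t(n-t)/n}$. We have $\sum_tR^{-2}=2\log n+O(1)$ and $\dot R^2=\frac1{4R^2}-\frac1n$. Taking the infimum over $\psi$ gives $\limsup I_n(s)/\log n\le2\mathcal E(s)$.

For the lower bound, take an optimal flow. Let $\mathbb Q$ be the law of the steps of its Markov chain, and let $\mathbb P$ be the law of independent steps with distribution $\theta$. Their relative entropy is $\mathcal H(\mathbb Q|\mathbb P)=\E\sum_tD(q_{v_t})=O(\log n)$.

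Put $N=\lfloor n/3\rfloor$. Let $\mathbb Q_1$ be the law of the first $N$ steps, and let $\mathbb Q_2$ be the law of the last $N$ steps in reverse order. Given these $2N$ steps, the sum of the others is prescribed under $\mathbb Q$. Under $\mathbb P$ this event has probability at most $Cn^{-d/2}$. The chain rule and the superadditivity of entropy relative to a product measure give
\begin{equation}\label{eq:split}
\mathcal H(\mathbb Q|\mathbb P)\ge\mathcal H(\mathbb Q_1|\mathbb P)+\mathcal H(\mathbb Q_2|\mathbb P)+\frac d2\log n-C .
\end{equation}

Fix $j\in\{1,2\}$. Let $Y_t$ be $x(v_t)/\sqrt t$ if $j=1$, and $-x(v_{n-t})/\sqrt t$ if $j=2$. Then $|Y_t|\le C\sqrt t$. Put
\[
\Lambda_{j,n}:=\frac1{\log n}\sum_{t=1}^{N-1}\frac1t\,\mathrm{Law}(Y_t).
\]
The total mass of this measure tends to $1$. If $Y_t=y$ and the next step has direction $i$, then $Y_{t+1}-y=w_i/\sqrt t-y/(2t)+O(t^{-3/2})$. So if $f$ has bounded derivatives of orders $1$ to $3$, Taylor's formula gives
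\[
\log\E_{\mathbb P}\big[e^{f(Y_{t+1})-f(Y_t)}\,\big|\,Y_t=y\big]\le t^{-1}\mathcal Af(y)+C(1+|y|)t^{-3/2}.
\]
We have $\mathcal H(\mathbb Q_j|\mathbb P)\ge\E F$ whenever $\E_{\mathbb P}e^F\le1$. Hence
\begin{equation}\label{eq:test}
\mathcal H(\mathbb Q_j|\mathbb P)\ge\E[f(Y_N)-f(Y_1)]-\log n\int\mathcal Af\,d\Lambda_{j,n}-C\sum_{t=1}^{N-1}\frac{1+\E|Y_t|}{t^{3/2}} .
\end{equation}
The last sum is $o(\log n)\int(1+|y|)\,d\Lambda_{j,n}$. For $f=\sqrt{1+|y|^2}$ we have $f\ge0$ and $\mathcal Af\le C-|y|/2$. So \eqref{eq:test} shows that $\int|y|\,d\Lambda_{j,n}$ is bounded.

Pass to a subsequence along which $I_n(s)/\log n$ tends to its lower limit and each $\Lambda_{j,n}$ converges weakly to a probability measure $\Lambda_j$. Using \eqref{eq:test} for $f\in C_c^\infty$, we get $\liminf\mathcal H(\mathbb Q_j|\mathbb P)/\log n\ge\mathcal J(\Lambda_j)$. By Proposition \ref{prop:DV}, we can write $s\Lambda_j=\psi_j^2dy$.

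Let $\varphi_1,\varphi_2\ge0$ be continuous with compact support, and let $t_0$ be large. For $t_0\le t<N$, put $\bar\rho_v=\Omega t^{-d/2}\varphi_1(x(v)/\sqrt t)$ on the layer $t$ and $\bar\rho_v=\Omega t^{-d/2}\varphi_2(-x(v)/\sqrt t)$ on the layer $n-t$. Put $\bar\rho_v=0$ elsewhere. Apply Lemma \ref{lem:lower} and \eqref{eq:split}, and then let $\eps\to0$. The term $d/2$ in \eqref{eq:split} cancels the two terms $-d/4$ from Proposition \ref{prop:DV}, and we obtain
\[
\liminf\frac{I_n(s)}{\log n}\ge\sum_{j=1}^2\int\Big(\frac{|\nabla\psi_j|^2}2+\frac{|y|^2\psi_j^2}8+\hat K\big((1+\beta)\varphi_j^\beta\psi_j^2-\beta\varphi_j^{1+\beta}\big)\Big)dy .
\]
The supremum over $\varphi_j$ turns the last term into $\hat K\psi_j^{2+2\beta}$. Since $\int\psi_j^2=s$, truncation and mollification show that each resulting integral is at least $\mathcal E(s)$. This proves \eqref{eq:critical}.

The functions $I_n$ are convex, hence so is $\mathcal E$, and Lemma \ref{lem:transfer} (i) gives the limit law. The ground state energy of $-\frac12\Delta+\frac18|y|^2$ is $d/4$, so $\mathcal E(s)/s\to d/4$ as $s\to0$. But $\mathcal E(s)/s>d/4$ for $s>0$, because an upper bound on $\int|y|^2\psi^2$ keeps $\int|\psi|^{2+2\beta}$ away from $0$. So $\mathcal E'$ is not constant.
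\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit} (ii)]
Let $\mathcal N=\binom n{k_0,\dots,k_d}$ be the number of paths. By \eqref{eq:I}, $L_\nu(s)$ is the maximum over flows of $s$ times the Shannon entropy of the Markov path, minus $\sum_vW(\rho_v,q_v)$. Since $W\ge0$, we get $L_\nu(s)\le s\log\mathcal N$.

A uniformly chosen path is a Markov chain with entropy $\log\mathcal N$. By Stirling's formula, its flow satisfies $\rho_v\le C(1+\bar t)^{-d/2}$ on the layer $t$. Lemma \ref{lem:W} gives
\[
\sum_vW(\rho_v,q_v)\le C\sum_t(1+\bar t)^{-\delta/2}\le C',
\]
because $\delta>2$. So $L_\nu(s)-s\log\mathcal N$ is bounded, and Lemma \ref{lem:transfer} (ii) applies.
\end{proof}

\section{Examples}

\subsection{Additive convolution and max-convolution}

\begin{example}
For two edges in series, \eqref{eq:flow} reads $L_{\mu_1\boxtimes\mu_2}=L_{\mu_1}+L_{\mu_2}$. Now take two parallel paths of length two, with $Z=z_1a_1+z_2a_2$. Here the $z_j$ are standard circular, the $a_j$ are R-diagonal with $a_j^*a_j\sim\mu_j\in\Plog$, and all four are $*$-free. Then $Z^*Z\sim\boldsymbol\pi\boxtimes(\mu_1\boxplus\mu_2)$, where $\boldsymbol\pi$ is the Marchenko--Pastur law.

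Let $\boldsymbol\pi^{-1}$ be the image of $\boldsymbol\pi$ under $y\mapsto1/y$. From $S_{\boldsymbol\pi}(z)=1/(1+z)$ and $S_{\boldsymbol\pi^{-1}}(z)=-z$ we get $L_{\boldsymbol\pi}(s)+g(s)=L_{\boldsymbol\pi^{-1}}(s)-2s$. So \eqref{eq:flow} becomes
\[
L_{\boldsymbol\pi^{-1}\boxtimes(\mu_1\boxplus\mu_2)}(s)=\max_{p_1+p_2=s}\big\{L_{\boldsymbol\pi^{-1}\boxtimes\mu_1}(p_1)+L_{\boldsymbol\pi^{-1}\boxtimes\mu_2}(p_2)\big\}.
\]
With $\Theta(\mu):=\Phi(\boldsymbol\pi^{-1}\boxtimes\mu)$, this says that $\Theta(\mu_1\boxplus\mu_2)$ is the upper part of mass one of $\Theta(\mu_1)+\Theta(\mu_2)$. That measure is the free max-convolution of $\Theta(\mu_1)$ and $\Theta(\mu_2)$, so we recover \cite[Theorem 3.3]{HU21} on $\Plog$. The maximum appears because a flow divides itself optimally between the two paths.
\end{example}

\subsection{Words in the free group}

\begin{example}
Let $u,v$ be the generators of the free group $\mathbb F_2$. For even $n$, let $Z\in\mathbb Z[\mathbb F_2]$ be the sum of all words with $n/2$ letters $u$ and $n/2$ letters $v$. Here $\kappa=1/2$. By Theorem \ref{thm:kpz}, the spectral distribution of
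\[
\frac{\log Z^*Z-n\log2}{\frac12(3\pi)^{2/3}n^{1/3}}
\]
in the regular representation converges to $F_{\mathrm{III},3/2}$.

In this example $L_{\mu_i}=0$ on all of $[0,1]$. So Lemma \ref{lem:W}, and with it Proposition \ref{prop:asym}, also holds for $s=1$. Since $L_\nu(1)=\int\log y\,d\nu$ by \eqref{eq:leg}, this gives the Fuglede--Kadison determinant of $Z$:
\[
\tau(\log Z^*Z)=n\log2-\Big(\frac3{10}(3\pi)^{2/3}+o(1)\Big)n^{1/3}.
\]
\end{example}

The $j$-th point of the Airy point process lies near $-(3\pi j/2)^{2/3}$ for large $j$. So $F_{\mathrm{III},3/2}$ is also the limiting shape of its $N$ highest points as $N\to\infty$. This motivates the second of two questions that we leave open.

\begin{problem}\label{prob}
Does Theorem \ref{thm:kpz} hold, with other constants, for non-constant positive free weights? For independent bi-unitarily invariant $N\times N$ weights with $N$ fixed, do the rescaled logarithms of the singular values of $Z_k$ converge to the $N$ highest Airy points?
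\end{problem}

\begin{thebibliography}{ABO23}
\small
\bibitem[ABO23]{ABO23} J. Arista, E. Bisi and N. O'Connell, Matrix Whittaker processes, Probab. Theory Related Fields 187 (2023).
\bibitem[AH16]{AH16} O. Arizmendi and T. Hasebe, Classical scale mixtures of Boolean stable laws, Trans. Amer. Math. Soc. 368 (2016).
\bibitem[BO25]{BO25} G. Barraquand and Z. Ouyang, Stationary inverse-Wishart polymers, arXiv:2511.14375.
\bibitem[BMS17]{BMS17} S. T. Belinschi, T. Mai and R. Speicher, Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem, J. Reine Angew. Math. 732 (2017).
\bibitem[BV06]{BV06} G. Ben Arous and D. V. Voiculescu, Free extreme values, Ann. Probab. 34 (2006).
\bibitem[BCR13]{BCR13} A. Borodin, I. Corwin and D. Remenik, Log-gamma polymer free energy fluctuations via a Fredholm determinant identity, Comm. Math. Phys. 324 (2013).
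\bibitem[DS89]{DS89} J.-D. Deuschel and D. W. Stroock, Large Deviations, Academic Press, 1989.
\bibitem[DV75]{DV75} M. D. Donsker and S. R. S. Varadhan, Asymptotic evaluation of certain Markov process expectations for large time I, Comm. Pure Appl. Math. 28 (1975).
\bibitem[FK86]{FK86} T. Fack and H. Kosaki, Generalized $s$-numbers of $\tau$-measurable operators, Pacific J. Math. 123 (1986).
\bibitem[FK52]{FK52} B. Fuglede and R. V. Kadison, Determinant theory in finite factors, Ann. of Math. 55 (1952).
\bibitem[HM13]{HM13} U. Haagerup and S. M\"oller, The law of large numbers for the free multiplicative convolution, in: Operator Algebra and Dynamics, Springer, 2013.
\bibitem[HU21]{HU21} T. Hasebe and Y. Ueda, Homomorphisms relative to additive convolutions and max-convolutions: free, boolean and classical cases, Proc. Amer. Math. Soc. 149 (2021), arXiv:2011.10399.
\bibitem[KMS16]{KMS16} A. Kamenev, B. Meerson and P. V. Sasorov, Short-time height distribution in the one-dimensional Kardar--Parisi--Zhang equation: starting from a parabola, Phys. Rev. E 94 (2016).
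\bibitem[KPZ86]{KPZ86} M. Kardar, G. Parisi and Y.-C. Zhang, Dynamic scaling of growing interfaces, Phys. Rev. Lett. 56 (1986).
\bibitem[K08]{K08} V. Kargin, Lyapunov exponents of free operators, J. Funct. Anal. 255 (2008).
\bibitem[K26]{K26} V. Kargin, Fuglede--Kadison determinants of shifted matrix semicircles, arXiv:2610.15180.
\bibitem[KL24]{KL24} A. Krajenbrink and P. Le Doussal, Integrable matrix probabilistic diffusions and the matrix stochastic heat equation, arXiv:2410.01764.
\bibitem[L17]{L17} M. Lelarge, Counting matchings in irregular bipartite graphs and random lifts, Proceedings of SODA 2017.
\bibitem[MS24]{MS24} T. Mai and R. Speicher, Fuglede--Kadison determinants of matrix-valued semicircular elements and capacity estimates, arXiv:2406.15922.
\bibitem[MK92]{MK92} E. Medina and M. Kardar, Quantum interference effects for strongly localized electrons, Phys. Rev. B 46 (1992).
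\bibitem[NS06]{NS06} A. Nica and R. Speicher, Lectures on the Combinatorics of Free Probability, Cambridge University Press, 2006.
\bibitem[S12]{S12} T. Sepp\"al\"ainen, Scaling for a one-dimensional directed polymer with boundary conditions, Ann. Probab. 40 (2012).
\bibitem[T10]{T10} G. H. Tucci, Limits laws for geometric means of free random variables, Indiana Univ. Math. J. 59 (2010).
\bibitem[U20]{U20} Y. Ueda, Max-convolution semigroups and extreme values in limit theorems for the free multiplicative convolution, arXiv:2003.05382.
\bibitem[V13]{V13} P. O. Vontobel, The Bethe permanent of a nonnegative matrix, IEEE Trans. Inform. Theory 59 (2013).
\end{thebibliography}

\end{document}
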